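# The Value of a Round in Active Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds $m$ standard Gaussian instances in $\mathbb R^d$ and may request $n$ labels in $r$ rounds. The label of $x$ is Gaussian with mean $\langle\beta,x\rangle$ and variance $\langle f,x\rangle^2$, where $\beta$ and $f$ are unknown vectors in the unit ball. Chaudhuri, Jain and Natarajan obtained squared error $O(1/n+d^2/n^2)$ in two rounds. We prove that for $d\ge2$ and $m\ge n\ge Crd$, the minimax risk is
$$\Theta\!\left(1/n+d^2/m^2\right)+\big(\Theta(rd/n)\big)^{2r},$$
and that it is attained in polynomial time.

We then let the variance be an unknown quadratic form of rank at most $k$. For fixed $k,r$ and a pool of sufficiently large polynomial size, the minimax risk is $1/n+(d/n)^{\gamma(k,r)}$ up to logarithmic factors, where $\gamma$ is given by an explicit recursion. With two rounds, the exponent is $4,\,2,\,2,\,11/6,\,5/3$ for $k=1,\dots,5$, and $3/2$ for every $k\ge6$. The fractional exponents arise because strong noise directions can conceal weaker ones for a round.

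## 1. Introduction

An active learner for regression starts with a pool of unlabeled instances and decides which of them to label. If the noise level varies across instances, it should prefer the quiet ones, but it must spend labels to locate them. When labels are ordered in batches, what is learned about the noise in one batch can guide only the later ones.

Active regression was analyzed for well-specified models by Chaudhuri et al. (2015), and under arbitrary misspecification by Sabato and Munos (2014). Chaudhuri, Jain and Natarajan (2017) studied the intermediate case of variance $\langle f,x\rangle^2$. For unknown $f$ of unit norm, they gave the passive rate $\tilde O(d/n)$ and the two-round rate $O(1/n+d^2/n^2)$. Baby et al. (2023) later showed that the passive minimax rate is already $\tilde\Theta(1/n+d^2/n^2)$. These results leave open whether interaction gains more than logarithmic factors when $f$ is unknown. Weltz et al. (2023) study adaptive designs for general quadratic variances, assuming a known positive lower bound on the variance.

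We determine the gain for each number of rounds (Table 1). Two rounds improve the term $d^2/n^2$ to $d^4/n^4$, given a large enough pool. No two-round learner does better, even if it may query arbitrary points of $\mathbb R^d$.

| Learner | Minimax risk |
|---|---|
| One round | $\Theta(1/n+d^2/n^2)$ |
| Two rounds | $\Theta(1/n+d^2/m^2+d^4/n^4)$ |
| $r$ rounds | $\Theta(1/n+d^2/m^2)+(\Theta(rd/n))^{2r}$ |

*Table 1. Unknown rank-one noise, for $d\ge2$ and $m\ge n\ge Crd$ (Theorem 1).*

For noise of higher rank, one might expect each round to multiply the leading error term by $d/n$. We show that this is correct for ranks two and three, and false from rank four on (Table 2).

| Rank $k$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\gamma(k,2)$ | 4 | 2 | 2 | 11/6 | 5/3 | 3/2 |

*Table 2. For fixed $k$ and $n^{2+k/2}\le m\le n^{O(1)}$, the two-round risk is $\tilde\Theta(1/n+(d/n)^{\gamma(k,2)})$ (Theorems 2 and 3).*

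Several ingredients come from earlier work. Sampling in shrinking bands is the margin-based method of Balcan, Broder and Zhang (2007). Lan, Banerjee and Michailidis (2009) showed that zooming in over several stages compounds the rate for a one-dimensional change point. Regressing absolute residuals on covariates is due to Glejser (1969). Round-by-round information bounds appear in adaptive sparse recovery (Price and Woodruff, 2013). To our knowledge, the rates for $r\ge2$ in both tables are new.

## 2. Problem Setup and Preliminaries

The pool consists of $m$ independent draws from $\mathcal N(0,I_d)$, with $m\ge n\ge d\ge2$. Given the instances, the labels are independent and
$$y\sim\mathcal N\big(\langle\beta,x\rangle,\ x^TQx\big).$$
The model of Chaudhuri et al. (2017) is $Q=ff^T$.

An *$r$-round learner* sees the whole pool. In each round it selects a batch of points not yet labeled and receives their labels. The batch and its size may depend on earlier labels and on private randomness. At most $n$ labels are requested in total. Define
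$$R_k(n,m,r)=\inf_{\text{learners}}\ \sup_{\beta,Q}\ \mathbb E\|\hat\beta-\beta\|^2,$$
where $\|\beta\|\le1$, $Q\succeq0$, $\operatorname{tr}Q\le1$ and $\operatorname{rank}Q\le k$.

Both of our algorithms end with the same step. Take an estimate $b$, an orthogonal projection $\Pi$ of corank at most $k$, and $n_0$ fresh, passively sampled examples. Let $\mathrm{Correct}(b,\Pi)$ be the point of the unit ball closest to
$$\Pi b+(I-\Pi)\frac1{n_0}\sum_j y_jx_j .$$
We have $\mathbb E\,yx=\beta$ and $\mathbb E\,y^2\langle u,x\rangle^2\le7$ for unit $u$, even after adding centered noise of variance at most one. Hence, given $b$ and $\Pi$,
$$\mathbb E\|\mathrm{Correct}(b,\Pi)-\beta\|^2\le\|\Pi(b-\beta)\|^2+7k/n_0.\tag{1}$$

**Notation.** Matrix norms are operator norms unless marked otherwise. Positive constants $c,C$ may change between occurrences. They are universal for the results of Section 3, and may depend on $k,r$ for those of Section 4. We write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$.

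## 3. Basic Case: Noise of Rank One

**Theorem 1 (Active Regression in $r$ Rounds).** *There are universal constants $c,C>0$ such that, for $d\ge2$, $r\ge1$ and $m\ge n\ge Crd$,*
$$c\left[\frac1n+\frac{d^2}{m^2}+\Big(\frac{crd}{n}\Big)^{2r}\right]\le R_1(n,m,r)\le C\left[\frac1n+\frac{d^2}{m^2}+\Big(\frac{Crd}{n}\Big)^{2r}\right].$$
*Algorithm 1 attains the upper bound in polynomial time.*

**Remark 1.** For fixed $r$, risk $O(1/n)$ is attainable in this range exactly when $n\gtrsim d^{2r/(2r-1)}$ and $m\gtrsim d\sqrt n$. Two rounds thus need $d^{4/3}$ labels, where the earlier guarantees need $d^2$. Remark 13 of Chaudhuri et al. (2017) notes that more unlabeled data does not remove their $d^2/n^2$ term. Theorem 1 shows that this limitation belongs to their estimator.

### 3.1. Lower Bounds

**Lemma 1.** *Let $n\ge rd$. Consider any $r$-round learner, even one that may query arbitrary points of $\mathbb R^d$, with repetitions. There is $\theta$ in the unit ball such that, for $\beta=\theta$ and $Q=\theta\theta^T$,*
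$$\mathbb P\big(\|\hat\beta-\beta\|>(crd/n)^r\big)\ge 9/10.$$

The difficulty is that a nearly noiseless label can be arbitrarily informative, and the learner searches for such labels. We reveal extra information with each label, chosen to keep the posterior log-concave. This prevents the posterior law of $\langle\theta,x\rangle$ from concentrating near zero, relative to its standard deviation, for any query $x$.

**Lemma 2.** *Even if $Q=e_1e_1^T$ is known and the number of rounds is unlimited, the minimax risk is at least $c(1/n+d^2/m^2)$.*

### 3.2. A Matching Algorithm

Put $D=\max(d,\lceil\sqrt n\rceil)$ and $N=C_1D$. The next two lemmas assume $f\ne0$ and $N\le n$. They hold for a small universal $\kappa>0$ and a large universal integer $C_1$.

**Lemma 3.** *Let $u,w$ be orthonormal, let $0<\tau\le1$, and suppose $\sin\angle(u,f)\le\kappa\tau$. Draw $N$ standard Gaussian instances conditioned on the band*
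$$S(u,w,\tau)=\{x:\ \tau\le\langle u,x\rangle\le2\tau,\ |\langle w,x\rangle|\le1\}.$$
*Let $b$ be the least squares fit of $y$ on $x$, and $f'$ the least squares fit of $|y-\langle b,x\rangle|$ on $x$. With probability at least $1-Cn^{-3}$,*
$$\|(I-uu^T)(b-\beta)\|\le\tau\|f\|,\qquad \sin\angle(f',f)\le\kappa\tau/2.$$

**Lemma 4.** *From $3N$ passive examples one can compute, in polynomial time, a unit vector $u_0$ such that $\sin\angle(u_0,f)\le\kappa$ with probability at least $1-Cn^{-3}$.*

Each use of Lemma 3 halves the bound on the angle. One round can pay for many halvings, because we can label in advance a slab containing all the bands that will be needed. Below, $\tau_j=2^{-j}$ and $C_2$ is a large universal integer.

> **Algorithm 1: Batched Halving**
>
> **Input:** Pool, budget $n$, number of rounds $r$.
>
> 1. If $d<\sqrt n$, replace $r$ by 1. Let $K$ be the largest integer with $6C_2N2^K\le n/(2r)$. Let $J$ be the largest integer with $J\le rK$, $C_2N2^J\le m/2$ and $2^J\le n$.
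> 2. Reserve disjoint parts of the pool: $3N$ pilot points, $\lfloor n/4\rfloor$ correction points, and blocks $\mathcal B_j$ of size $C_2N2^j$ for $0\le j<J$.
> 3. In round 1, label the pilot points, the correction points and all blocks with $j<K$. If the pilot labels are exactly linear, return their fit. Otherwise compute $u_0$ by Lemma 4.
> 4. In round $t\ge2$, if $i=(t-1)K<J$, set $\bar u=u_i$. In the blocks with $i\le j<i+K$, label the points satisfying $|\langle\bar u,x\rangle|\le3\tau_i$.
> 5. After each round, process its blocks in order. Choose a unit $w\perp u_j$ with $\bar u\in\operatorname{span}(u_j,w)$, or any unit $w\perp u_j$ in round 1. Apply Lemma 3 to the first $N$ points of $\mathcal B_j\cap S(u_j,w,\tau_j)$. Set $b_j=b$ and $u_{j+1}=f'/\|f'\|$.
>
> **Output:** $\mathrm{Correct}(b_{J-1},I-u_{J-1}u_{J-1}^T)$, or $0$ if a step cannot be carried out within the budget.

## 4. Higher Rank: Exponents and Guarantees

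### 4.1. The Exponent

Let $\lambda_1\ge\dots\ge\lambda_k$ lie in $(0,1]$, and let $\alpha\in(0,1)$. Think of $\lambda$ as the spectrum of $Q$ and of $\alpha$ as $d/n$. Start from $\rho_i^0=\lambda_i$, and for $t\ge1$ define
$$p_t(\tau)=\prod_{i=1}^k\min\Big\{1,\sqrt{\tau/\rho_i^{t-1}}\Big\},$$
$$\rho_i^t=\min\Big\{\lambda_i,\ \min_{\tau:\,p_t(\tau)\ge\alpha}\frac{\alpha\tau\max(1,\tau/\lambda_i)}{p_t(\tau)}\Big\},\qquad B_t=\min_{\tau:\,p_t(\tau)\ge\alpha}\frac{\alpha\tau}{p_t(\tau)}.\tag{2}$$

Informally, $\rho_i^t$ is the variance from direction $i$ that the learner still cannot avoid after round $t$. The fraction of round-$t$ labels that can have variance at most $\tau$ is about $p_t(\tau)$, and $B_t$ is the resulting error. By induction, $\rho_i^t$ and $B_t$ are nonincreasing in $t$. The minima over $\tau$ are attained in $(0,1]$, since $p_t=1$ on $[1,\infty)$.

Write $\lambda_i=\alpha^{a_i}$, $\rho_i^t=\alpha^{\xi_i^t}$ and $B_t=\alpha^{\gamma_t}$. With $\varphi_t(s)=\frac12\sum_j(s-\xi_j^{t-1})_+$, the recursion becomes
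$$\gamma_t=\max_{\varphi_t(s)\le1}\big[1+s-\varphi_t(s)\big],\qquad \xi_i^t=\max\Big\{a_i,\ \max_{\varphi_t(s)\le1}\big[1+s-\varphi_t(s)-(a_i-s)_+\big]\Big\}.\tag{3}$$
It does not involve $\alpha$, and adding a constant to every $a_i$ adds that constant to $\gamma_t$. Define
$$\gamma(k,r)=\inf\{\gamma_r:\ 0=a_1\le\dots\le a_k\}.$$

**Theorem 2 (Active Regression with Noise of Rank $k$).** *Fix $k,r\ge1$. For $m\ge n\ge d\ge\max(k,2)$,*
$$R_k(n,m,r)\ge c\left[\frac1n+\Big(\frac{d}{n\log^{5r+1}m}\Big)^{\gamma(k,r)}\right].$$
*If also $m\ge n^{2+k/2}$, then*
$$R_k(n,m,r)\le C\left[\frac1n+\Big(\frac{d\log^{k+1}n}{n}\Big)^{\gamma(k,r)}\right].$$
*The constants depend only on $k$ and $r$.*

**Theorem 3 (Values of the Exponent).** *We have $\gamma(1,r)=2r$ and $\gamma(2,r)=\gamma(3,r)=r$. For $k\ge4$,*
$$\gamma(k,r)\ge\max\Big\{r-\frac k4+\frac56,\ \frac{r+1}2\Big\}.$$
*The exponent equals the first expression when $r\ge2k-6$, and the second when $k\ge4r-2$. It is nonincreasing in $k$, and $\gamma(5,2)=5/3$.*

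**Remark 2.** Here is the intuition for $11/6$. Take the spectrum $(1,1,1,\alpha^{2/3})$. The three strong directions contribute less than $\alpha^{2/3}$ on only about $\alpha n=d$ of the first-round labels. The fourth direction therefore sits at the limit of what that round can learn. The second round faces the unavoidable variances $(\alpha,\alpha,\alpha,\alpha^{2/3})$, which give error $\alpha\sqrt{\alpha\cdot\alpha^{2/3}}=\alpha^{11/6}$.

### 4.2. The Algorithm

The learner does not know the spectrum, so it spreads its queries over slabs of all dyadic widths. Let $\Lambda=\sqrt{21000k}$, and let $W$ be the set of powers of two in $[n^{-1/2},2\Lambda]$. Let $\mathcal T$ be an $n^{-5}$-net of
$$\{(\beta,F)\in\mathbb R^d\times\mathbb R^{d\times k}:\ \|\beta\|\le1,\ \|F\|_F\le1\}$$
with $\log|\mathcal T|\le Cd\log n$. A net point represents $Q=FF^T$.

> **Algorithm 2: Multiscale Slabs**
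>
> **Input:** Pool, budget $n$, number of rounds $r$, rank bound $k$.
>
> 1. Start with any orthonormal $u_1,\dots,u_k$. Reserve $\lfloor n/2\rfloor$ correction points, to be labeled in round 1. Add independent $\mathcal N(0,1/n)$ noise to every label received.
> 2. In each round, let $\nu$ be the uniform mixture, over $w\in W^k$, of $\mathcal N(0,I)$ conditioned on $S_w=\{x:|\langle u_i,x\rangle|\le w_i\ \forall i\}$. Draw $\lfloor n/(2r)\rfloor$ points from $\nu$ by rejection from unused pool points, and label them.
> 3. After each round, let $(\beta',Q')$ maximize that round's likelihood over $\mathcal T$, accounting for the added noise. Replace $u_1,\dots,u_k$ by the leading eigenvectors of $Q'$, in order.
>
> **Output:** $\mathrm{Correct}(\beta',\Pi)$, where $\Pi$ projects onto $\ker Q'$, or $0$ if the pool runs out.

The search over $\mathcal T$ takes exponential time, so the guarantee for this algorithm is statistical only. Its analysis rests on the following lemma. Put
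$$M_\tau=\tau I+Q,\qquad\Gamma_\tau=\tau M_\tau^{-1}.$$

**Lemma 5.** *Suppose $Q$ has rank $k$. Run (2) with its spectrum and with $\alpha=C_3d\log^{k+1}n/n<1$, for a large constant $C_3$. Assume the pool is unlimited and that, before round $t$,*
$$u_i^T\Gamma_\tau u_i\le20\,\frac{\max(\tau,\rho_i^{t-1})}{\max(\tau,\lambda_i)}\qquad\text{for all }i\text{ and }\tau\in[1/n,1].\tag{4}$$
*With probability at least $1-C/n$, the new vectors satisfy (4) with $\rho^t$ in place of $\rho^{t-1}$, and the projection $\Pi$ onto $\ker Q'$ satisfies $\|\Pi(\beta'-\beta)\|^2\le\max(B_t,1/n)$.*

## 5. Conclusions and Future Work

For rank-one noise and Gaussian instances, each round reduces the error by a factor of about $(d/n)^2$, until the label budget or the pool becomes the bottleneck. From rank four on, an adversary can hold noise directions in reserve and make later rounds less productive.

We have not determined the logarithmic factors or the dependence on $k$ in Theorem 2, nor given an efficient algorithm for it. Its lower bound also uses the geometry of a Gaussian pool. We leave open whether arbitrary queries improve the exponents for $k\ge4$.

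## A. Technical Lemmas

We use the following standard facts.

**(F1)** Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007).

**(F2)** If $P_0\ge\eta P_1$ as measures, then $\mathrm{KL}(P\|P_0)\le\log(1/\eta)+\mathrm{KL}(P\|P_1)$. For any event $\mathcal E$, data processing gives
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(\mathcal E))}.$$

**(F3)** Let $X$ have $N$ i.i.d. rows in $\mathbb R^q$, with bounded sub-Gaussian norm and second-moment matrix $\Sigma\succeq cI$. If $N\ge Cq$, then $\Sigma/2\preceq X^TX/N\preceq2\Sigma$ with probability at least $1-2e^{-c'N}$ (Vershynin, 2012).

**(F4)** For $P=\mathcal N(\mu,V)$ and $P'=\mathcal N(\mu',V')$, the explicit formulas give
$$h^2(P,P')\ge c\min\Big\{1,\frac{(\mu-\mu')^2}V+\frac{(V-V')^2}{V^2}\Big\},\qquad \mathrm{KL}(P\|P')\le\frac{(\mu-\mu')^2}{2V'}+\frac{(V-V')^2}{2VV'}.$$

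**(F5)** If $Y$ is a sum of squares of polynomials of degree at most two in a Gaussian vector, then $\mathbb P(Y\ge\mathbb EY/2)\ge1/324$. Indeed, hypercontractivity (Janson, 1997) gives $\mathbb EY^2\le81(\mathbb EY)^2$, and the Paley–Zygmund inequality applies.

For $v\ne0$, let $P_v$ be the law of the *extended label* $(s,w,y)$. Here $s=\operatorname{sign}v$, $w$ is Gamma distributed with shape 2 and rate $|v|$, and $y\sim\mathcal N(v,v^2)$ independently.

**Lemma 6.** *(i) For fixed $(s,w,y)$, the density of $P_v$ is a bounded log-concave function of $v$.*

*(ii) There are laws $K_{z,h}$, for $z\in\mathbb R$ and $h>0$, with the following property. If $v$ has density at most $\varepsilon/h$ and $G$ is an independent standard normal, then $\mathbb E\,\mathrm{KL}(P_v\|K_{v+hG,h})\le C\varepsilon$.*

*Proof.* (i) The density is
$$\mathbf 1\{sv>0\}\,(2\pi)^{-1/2}\,|v|w\,e^{-|v|w}\,e^{-(y/v-1)^2/2}.$$
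It is bounded. On its half-line of support, its logarithm has second derivative $-(1-2t+3t^2)/v^2<0$, where $t=y/v$.

(ii) The map $(s,w,y)\mapsto(s,w/h,hy)$ sends $P_v$ to $P_{hv}$, so we may take $h=1$. For $t>0$, the divergence $\mathrm{KL}(P_v\|P_{tv})$ is a smooth function of $t$ alone, with minimum zero at $t=1$. It is therefore at most $C(t-1)^2$ on $[1/2,2]$.

Let $\bar P$ be the mixture of the $P_a$ with $a$ standard Cauchy. The interval between $v$ and $2v$ has Cauchy mass at least $|v|/(\pi(1+4v^2))$. By (F2) and convexity,
$$\mathrm{KL}(P_v\|\bar P)\le C+\big|\log|v|\big|.$$
Set $K_{z,1}=(1-\eta)P_z+\eta\bar P$ with $\eta=1/(2+z^2)$, and $K_{0,1}=\bar P$. Write $z=v+G$.

If $|v|\ge\max(2,2|G|)$, applying (F2) to the first component gives
$$\mathrm{KL}(P_v\|K_{z,1})\le C(1+G^2)/v^2.$$
Otherwise, the second component gives the bound $C+\log(2+z^2)+|\log|v||$. For fixed $G$, the Lebesgue integral of these bounds over $v$ is at most $C(1+G^2)$. Multiply by the density bound $\varepsilon$ and average over $G$. ∎

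## B. Proofs

### B.1. Proof of Lemma 1

Let $\theta$ be uniform on the unit ball, and put $\varepsilon=rd/n\le1$. Condition on the pool and the learner's randomness. Queries at $0$ are uninformative, so assume there are none. The label of $x$ has law $\mathcal N(v,v^2)$, where $v=\langle\theta,x\rangle$.

**An enlarged history.** Let $\mu_t,\Sigma_t$ be the mean and covariance of $\theta$ given the history before round $t$. Once the batch is chosen, append to the history
$$Z_t=\theta+\varepsilon\Sigma_t^{1/2}G_t,\qquad G_t\sim\mathcal N(0,I),$$
and an extended label for each query. (Gaussian observations scaled to the current covariance are familiar from Eldan, 2013.) The learner ignores the added information.

By Lemma 6(i), every posterior has a log-concave density. Given the past, a query $x$ in round $t$ therefore has log-concave $v$, with variance $\sigma^2=x^T\Sigma_tx$. Moreover, $\langle Z_t,x\rangle=v+\varepsilon\sigma G$ for an independent standard normal $G$. By (F1) and Lemma 6(ii), conditionally on the past,
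$$\mathbb E\,\mathrm{KL}\big(P_v\,\|\,K_{\langle Z_t,x\rangle,\varepsilon\sigma}\big)\le C\varepsilon.\tag{5}$$

**A reference law.** Generate a history without $\theta$, using the same learner. Draw $Z_t\sim\mathcal N(\mu_t,\Sigma_t)$, and then draw the extended labels independently from the kernels in (5). Here $\mu_t,\Sigma_t$ are the same functions of the history as before, set to $0,I$ where undefined.

Let $L$ be the log-likelihood ratio of the true history given $\theta$ against this law. The contribution of $Z_t$ is at most
$$d\log(1/\varepsilon)+\tfrac12\|\Sigma_t^{-1/2}(Z_t-\mu_t)\|^2.$$
The second term has mean $d(1+\varepsilon^2)/2\le d$.

Let $L'$ be the total contribution of the extended labels. By (5), $\mathbb EL'\le Cn\varepsilon=Crd$. Since $L'$ is a sum of conditional log-likelihood ratios, $\mathbb Ee^{-L'}\le1$. Hence $\mathbb E(L')_+\le Crd+1$.

Markov's inequality now gives a universal $C'$ such that
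$$\mathbb P(L>L_0)\le1/20,\qquad L_0=rd\log(1/\varepsilon)+C'rd.$$

**Change of measure.** Under the reference law, $\hat\beta$ is independent of $\theta$, so $\|\hat\beta-\theta\|\le\delta$ has probability at most $\delta^d$. Under the true law, therefore,
$$\mathbb P(\|\hat\beta-\theta\|\le\delta)\le1/20+e^{L_0}\delta^d.$$
For $\delta=(e^{-C'}\varepsilon/20)^r$, this is at most $1/10$. Average over the pool and the randomness, and then choose $\theta$. ∎

### B.2. Proof of Lemma 2

If $\beta=ae_1$, every label is the first coordinate of its instance times a fresh $\mathcal N(a,1)$ variable. Comparing $a=0$ with $a=n^{-1/2}$ by Le Cam's two-point method gives the bound $c/n$.

For the other term, reveal all $m$ labels. Write $x_i=(h_i,z_i)\in\mathbb R\times\mathbb R^{d-1}$ and $\beta=(0,b)$. Give the coordinates of $b$ independent densities proportional to $\cos^2(\pi\sqrt d\,t/2)$ on $|t|\le d^{-1/2}$. This prior has Fisher information $\pi^2dI$.

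The van Trees inequality (Gill and Levit, 1995) bounds the Bayes error matrix below by the inverse of the sum of the prior and data information matrices. Applied given the pool, it shows that the risk is at least
$$T=\mathbb E\operatorname{tr}H_m^{-1},\qquad H_m=\pi^2dI+\sum_{i\le m}z_iz_i^T/h_i^2.$$

We use a leave-one-out leverage identity, as in Mourtada (2022). Add an independent instance $(h,z)$, and let $q=z^TH_m^{-1}z$. Then $\mathbb Eq=T$, and $q$ is independent of $h$. Expanding $\operatorname{tr}(H_{m+1}^{-1}H_{m+1})$ by Sherman–Morrison and exchangeability gives
$$d-1=\pi^2d\,\mathbb E\operatorname{tr}H_{m+1}^{-1}+(m+1)\,\mathbb E\frac q{h^2+q}\le\pi^2dT+(m+1)\sqrt{\pi T/2}.$$
The inequality uses $\int q/(h^2+q)\,dh=\pi\sqrt q$ and Jensen's inequality. Thus $T\ge c\min(1,d^2/m^2)=cd^2/m^2$. ∎

### B.3. Proof of Lemma 3

By scaling and symmetry, assume $\|f\|=1$ and $\langle f,u\rangle>0$. Let $A=I-(1-\tau)uu^T$, and let $X$ have rows $A^{-1}x_i$. In an orthonormal basis starting with $u,w$, each row has independent coordinates. The first lies in $[1,2]$, the second is a normal truncated to $[-1,1]$, and the rest are standard normal. So (F3) applies.

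Put $v_i=\langle f,x_i\rangle$, so that the noise is $v_ig_i$ with $g_i$ standard normal. Each $v_i$ is a number in $[\tau/2,2\tau]$ plus $\kappa\tau\zeta_i$, where the $\zeta_i$ are independent with bounded sub-Gaussian norm. Since $D\ge\sqrt n$, we have $\log^2n\le CD$. With probability $1-Cn^{-3}$,
$$cNI\preceq X^TX\preceq CNI,\quad\max_i\|X_i\|^2\le CD,\quad\max_iv_i^2\le C\tau^2\log n,\quad\|v\|^2\le C\tau^2N.$$

Condition on such an $X$. Let $\eta$ be either of the vectors
$$(v_ig_i)_i,\qquad\big(|v_i|(|g_i|-\sqrt{2/\pi})\big)_i.$$
As a function of $g$, the norm $\|X^T\eta\|$ has mean at most $C\tau\sqrt{ND}$ and Lipschitz constant at most $C\tau\sqrt{N\log n}$. By Gaussian concentration, with probability $1-Cn^{-3}$,
$$\|(X^TX)^{-1}X^T\eta\|\le C\tau\sqrt{D/N}.\tag{6}$$
The first choice of $\eta$ gives $\|A(b-\beta)\|\le C\tau\sqrt{D/N}$. This proves the first claim for large $C_1$.

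With the second choice of $\eta$, the vector of absolute residuals equals
$$\sqrt{2/\pi}\,v+\sqrt{2/\pi}\,(|v|-v)+\eta+\eta',\qquad\|\eta'\|\le\|XA(b-\beta)\|\le C\tau\sqrt D.$$
We have $|v_i|-v_i\le2\kappa\tau\,(|\zeta_i|-1/(2\kappa))_+$. The square of this positive part has mean at most $C\kappa^2$ and bounded sub-exponential norm. By Bernstein's inequality, $\||v|-v\|\le C\kappa^2\tau\sqrt N$ except with probability $e^{-c\kappa^4N}$.

Since $v=XAf$, the vector $\Delta=\sqrt{\pi/2}\,f'-f$ satisfies
$$\|A\Delta\|\le C\tau\big(\kappa^2+\sqrt{D/N}\big)\le\kappa\tau/10,$$
after choosing first $\kappa$ and then $C_1$. The components of $\Delta$ along $u$ and orthogonal to $u$ thus have norms at most $\kappa/10$ and $\kappa\tau/10$. As $\sin\angle(u,f)\le\kappa\tau$, its component orthogonal to $f$ has norm at most $\kappa\tau/5$. Also $\|f+\Delta\|\ge1/2$, which proves the second claim. ∎

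### B.4. Proof of Lemma 4

We use a bounded variant of the spectral estimator of Chaudhuri et al. (2017). Assume $\|f\|=1$ and split the examples into three groups of size $N$.

Least squares on the first group gives $\|b-\beta\|\le C\sqrt{D/N}$, by the argument for (6) with $\tau=1$. Let $s$ be the mean absolute residual on the second group. The expected absolute noise is $2/\pi$, so Bernstein's inequality gives $s\in[1/2,1]$ with the required probability.

On the third group, form
$$S=\frac1N\sum_i\cos\!\Big(\frac{y_i-\langle b,x_i\rangle}{s}\Big)x_ix_i^T.$$
With $\beta$ in place of $b$, its conditional expectation would be
$$(1+s^{-2})^{-1/2}I-s^{-2}(1+s^{-2})^{-3/2}ff^T.$$
This matrix has bottom eigenvector $f$ and eigengap at least $1/3$. Using $b$ changes the expectation by at most $C\|b-\beta\|$ in norm. Bernstein's inequality over a net of the sphere bounds the deviation of $S$ from its expectation by $C\sqrt{D/N}$, with probability $1-2e^{-D}$. By the Davis–Kahan theorem, the bottom eigenvector of $S$ works as $u_0$ when $C_1$ is large. ∎

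### B.5. Proof of Theorem 1

Lemmas 1 and 2 give the lower bound.

For the upper bound, the pilot fit is exact if $f=0$, so assume $f\ne0$. After Step 1, the ratio $n/(rD)$ exceeds any prescribed constant, provided the constant in the theorem is large. Hence $K,J\ge1$, and the reserved sets fit in the pool.

First run Step 5 as if all labels were available. Block $\mathcal B_j$ is independent of $u_j$ and $w$, and its band has Gaussian mass at least $c\tau_j$. For large $C_2$, it contains $N$ band points except with probability $e^{-cN}$. These points have the law required by Lemma 3. By induction, with probability $1-CJn^{-3}$,
$$\sin\angle(u_j,f)\le\kappa\tau_j,\qquad\|(I-u_ju_j^T)(b_j-\beta)\|\le\tau_j\qquad(0\le j<J).$$

On this event, every label used is requested by the algorithm. Indeed, if $\bar u=u_i$, $j\ge i$ and $x\in S(u_j,w,\tau_j)$, then
$$|\langle\bar u,x\rangle|\le2\tau_j+\sin\angle(u_i,u_j)\le2\tau_i+2\kappa\tau_i\le3\tau_i.$$

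The blocks of a later round are independent of $\bar u$. The number of requests in that round is therefore binomial with mean at most $3C_2N2^K$. It exceeds $6C_2N2^K\le n/(2r)$ with probability at most $e^{-cN}$. The blocks of round 1 also contain at most $n/(2r)$ points. The total number of labels is then at most $n/2+n/4+3N\le n$.

Since $J\le\log_2n$, failures contribute at most $C/n$ to the risk. By (1) and the definitions of $K$ and $J$, the risk is at most
$$\frac Cn+\tau_{J-1}^2\le C\left[\frac1n+\frac{D^2}{m^2}+\Big(\frac{CrD}n\Big)^{2r}\right].$$
If $d\ge\sqrt n$, then $D=d$ and this is the claim. Otherwise the algorithm uses $r=1$ and $D=\lceil\sqrt n\rceil$, and the bound is $C/n$. ∎

### B.6. Proof of Theorem 2: Lower Bound

Lemma 2 supplies the term $1/n$. For a large constant $C_0=C_0(k,r)$, put
$$\ell=C_0\log m,\qquad\alpha=\frac d{n\ell^{5r+1}},\qquad q_t=\big\lfloor d\,\ell^{-5(r+1-t)}\big\rfloor\quad(1\le t\le r).$$
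The constants $C$ below do not depend on $C_0$.

If $d<\ell^{5r+1}$, then $\alpha^{\gamma(k,r)}\le\alpha<1/n$ and we are done. Otherwise $q_1\ge\lfloor\ell\rfloor$ and $n\alpha\le q_1$. It suffices to prove that the risk is at least $cB_r$ for every spectrum with $\lambda_1=1$.

**The prior.** Draw $\beta\sim\mathcal N(0,B_rI/d)$. Independently, draw each column $F_i$ of $F$ as a sum of $r+1$ independent centered Gaussian layers. Layer $t$ has covariance $(\rho_i^{t-1}-\rho_i^t)I/d$, where in this construction we take $\rho_i^{r+1}=0$. Set $Q=FF^T$.

Let $F^t$ be the sum of the first $t$ layers, and let $E^t=F-F^t$. The columns $E_i^t\sim\mathcal N(0,\rho_i^tI/d)$ are independent of each other and of those layers.

By (F3) and a union bound, with probability at least $0.99$, every set of at most $d/\ell$ pool points has Gram matrix between $(d/2)I$ and $2dI$. Fix such a pool, and fix the learner's randomness.

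Let $\mathcal G$ be the event that $\|\beta\|^2\le2k$, that $\operatorname{tr}Q\le2k$, and that every pool point satisfies
$$\langle E_i^t,x\rangle^2\le\ell\rho_i^t\ \ (i\le k,\ 0\le t\le r),\qquad\langle\beta,x\rangle^2\le\ell B_r,\qquad\langle F_1,x\rangle^2\ge e^{-\ell}.$$
Gaussian tail and density bounds give $\mathbb P(\mathcal G)\ge0.99$. On $\mathcal G$, the pair $(\beta,F)/\sqrt{2k}$ is admissible. Rescaling the labels and the output by this factor changes the risk only by a constant.

**The reference experiment.** Under $P_0$, the parameters have the same prior, but a query $x$ in round $t$ receives a label from
$$(1-1/n)\,\mathcal N(0,V')+(1/n)\,\mathcal N(0,1),\qquad V'=\|(F^t)^Tx\|^2.\tag{7}$$
Under $P_0$, the round-$t$ batch and $F^{t-1}$ are jointly independent of $E^{t-1}$. The output is independent of $\beta$.

For a round-$t$ query, write $V=\|F^Tx\|^2$ and $U=p_t(V)$.

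**The cost of one label.** We claim that, on $\mathcal G$, the divergence of the true label law from (7) is at most
$$2/n+C\ell^3\min(1,\alpha/U).\tag{8}$$

Suppose first that $U\ge36k^2\ell^2\alpha$. Then $\tau=V$ is feasible in (2), which gives
$$\rho_i^t\le\min(V,\lambda_i),\qquad\rho_i^t\min(V,\lambda_i)\le\frac\alpha UV^2,\qquad B_r\le B_t\le\frac\alpha UV.$$
Let $v_i=\langle F_i,x\rangle$ and $\epsilon_i=\langle E_i^t,x\rangle$. On $\mathcal G$ we have $v_i^2\le\ell\min(V,\lambda_i)$ and $\epsilon_i^2\le\ell\rho_i^t$. Therefore
$$|V-V'|\le\sum_i\big(2|v_i\epsilon_i|+\epsilon_i^2\big)\le3k\ell\sqrt{\alpha/U}\;V\le V/2.$$
Also $\langle\beta,x\rangle^2/V\le\ell\alpha/U$. Applying (F2) and (F4) to the first component of (7) gives the bound $2/n+C\ell^2\alpha/U$.

If $U<36k^2\ell^2\alpha$, use the second component. Since $e^{-\ell}\le V\le k\ell$ and $\langle\beta,x\rangle^2\le\ell$, the divergence is at most
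$$\log n+\tfrac12\big(V+\langle\beta,x\rangle^2-\log V\big)\le C\ell.$$
This proves (8) in both cases.

**Quiet queries are rare under $P_0$.** Fix a round $t$, write $q=q_t$, and let $q/n\le u<1$. Choose $\tau$ with $p_t(\tau)=u$. The event $U\le u$ implies $|\langle F_i,x\rangle|\le\sqrt\tau$ for every $i$.

Condition on the batch and on $F^{t-1}$, and take any $q$ distinct queries. Their inner products with $F_i$ form a Gaussian vector with covariance at least $(\rho_i^{t-1}/2)I$, independently over $i$. Bounding these densities shows that all $q$ queries have $U\le u$ with probability at most $(2^ku)^q$.

Let $Y$ count the round's queries with $U\le u$, and put $M=e^22^knu\ge q$. Markov's inequality for $\binom Yq$ gives
$$P_0(Y\ge M)\le\frac{(en/q)^q(2^ku)^q}{(M/q)^q}=e^{-q}.$$
Let $\mathcal A_t$ be the event that $Y\ge M$ for some $u=2^sq_t/n$ with integer $s\ge0$. This cannot happen for $u\ge1$, so
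$$P_0(\mathcal A_t)\le(1+\log_2n)e^{-q_t}\le e^{-q_t/2}.\tag{9}$$
Off $\mathcal A_t$, summing over dyadic ranges of $U$ and using $\alpha\le q_t/n$ gives
$$\sum_{\text{round }t}\min(1,\alpha/U)\le Cq_t\ell.\tag{10}$$

**Transfer to the true experiment.** Define a hybrid experiment $\tilde P$. In round $t$, it uses the true label law if $\mathcal G$ holds and none of $\mathcal A_1,\dots,\mathcal A_t$ occurs. Otherwise it uses (7). This is well defined, because $\mathcal A_t$ is determined by the parameters and the round-$t$ batch.

By (8), (10) and the chain rule, the divergence of $\tilde P$ from $P_0$ on the parameters and the first $t$ rounds is at most $C\ell^4q_t$. The event $\mathcal A_t$ depends only on the parameters and the first $t-1$ rounds. So (F2) and (9) give, with $q_0=0$,
$$\tilde P(\mathcal A_t)\le\frac{C\ell^4q_{t-1}+\log2}{q_t/2}\le\frac C\ell.$$

Let $\mathcal S=\{\|\hat\beta-\beta\|^2\le e^{-3}B_r\}$. Independence, Anderson's inequality and the lower tail of $\chi_d^2$ give $P_0(\mathcal S)\le e^{-d}$. Hence
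$$\tilde P(\mathcal S)\le(C\ell^4q_r+\log2)/d\le C/\ell.$$

The true and hybrid measures agree on $\mathcal G\setminus\bigcup_t\mathcal A_t$. For large $C_0$, the true probability of $\mathcal G\setminus\mathcal S$ is therefore at least $0.99-C/\ell\ge1/2$. Averaging over the pool and the randomness shows that the worst-case risk is at least $cB_r$. ∎

### B.7. Proof of Lemma 5

**The likelihood fit.** Let $N'=\lfloor n/(2r)\rfloor$, and let $P$ be the law of one perturbed example with $x\sim\nu$. All variances are at least $1/n$, and $\mathbb E_\nu\|x\|^4\le Cn^2$. By (F4), the nearest net point has a law $P_*$ with $\mathrm{KL}(P\|P_*)\le Cn^{-6}$. Replacing $P$ by $P_*$ thus changes the law of the sample by at most $C/n$ in total variation.

Under $P_*$, a net point with law $P'$ has likelihood at least that of $P_*$ with probability at most $e^{-N'h^2(P_*,P')}$. This is Markov's inequality for the square root of the likelihood ratio. A union bound and the triangle inequality show that, with probability $1-C/n$, the fitted law satisfies
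$$h^2(P,P')\le Cd\log n/n.\tag{11}$$
The rest of the argument is deterministic.

**Accuracy at each scale.** Fix $\tau\in[1/n,1]$ with $p_t(\tau)\ge\alpha$, and let $G_\tau=\mathcal N(0,\Gamma_\tau)$. Choose $w\in W^k$ such that
$$w_i\in[\Lambda\omega_i,2\Lambda\omega_i],\qquad\omega_i^2=\frac{\max(\tau,\rho_i^{t-1})}{\max(\tau,\lambda_i)}.$$
Relative to $\mathcal N(0,I)$, the density of $G_\tau$ is at most $\prod_i(1+\lambda_i/\tau)^{1/2}$. On $S_w$, the density of $\nu$ is at least $|W|^{-k}/\prod_iw_i$. Hence
$$\nu\ge c\,p_t(\tau)(\log n)^{-k}\,G_\tau\qquad\text{on }S_w.\tag{12}$$

Under $G_\tau$ we have $\mathbb E\,x^TQx\le k\tau$. By (4) and Markov's inequality, the set $S'=S_w\cap\{x^TQx\le\Lambda^2\tau\}$ has $G_\tau$-mass at least $1-21k/\Lambda^2=0.999$.

Put $\Delta=Q'-Q$ and
$$Y(x)=\frac{\langle\beta'-\beta,x\rangle^2}\tau+\frac{(x^T\Delta x)^2}{\tau^2}.$$
On $S'$, (F4) bounds the squared Hellinger distance between the two label laws below by $c\min(1,Y)$. By (F5), $Y\ge\mathbb E_{G_\tau}Y/2$ on a subset of $S'$ of $G_\tau$-mass at least $1/324-1/1000$. Combining this with (11) and (12) gives, for large $C_3$,
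$$\min(1,\mathbb E_{G_\tau}Y)\le\delta_\tau^2:=\frac\alpha{16\,p_t(\tau)}\le\frac1{16}.$$
For symmetric $H$ and standard Gaussian $g$, we have $\mathbb E(g^THg)^2\ge\|H\|^2$. Consequently,
$$\|M_\tau^{-1/2}(\beta'-\beta)\|\le\delta_\tau,\qquad\|M_\tau^{-1/2}\Delta M_\tau^{-1/2}\|\le\delta_\tau.\tag{13}$$

**The regression error.** Let $\tau$ be the larger of $1/n$ and a minimizer defining $B_t$. Then $16\delta_\tau^2\tau\le\max(B_t,1/n)$. By (13), $M_\tau\preceq\frac43(\tau I+Q')$, so $\Pi M_\tau\Pi\preceq\frac43\tau I$. Therefore
$$\|\Pi(\beta'-\beta)\|^2\le\tfrac43\tau\delta_\tau^2\le\max(B_t,1/n).$$

**The new vectors.** Fix $i$ and $\tau'\in[1/n,1]$, and write $\bar\rho=\max(\tau',\rho_i^t)$. If $\bar\rho\ge\lambda_i$, the required bound follows from $\Gamma_{\tau'}\preceq I$.

Otherwise, let $\tau$ be the larger of $1/n$ and a minimizer defining $\rho_i^t$. Then $\delta=\delta_\tau$ satisfies
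$$\delta\le1/4,\qquad16\,\delta^2\tau\max(1,\tau/\lambda_i)\le\bar\rho<\lambda_i.\tag{14}$$
If $\tau$ is the minimizer, the second inequality is (2). If $\tau=1/n$, it follows from $16\delta^2\le1$ and $\tau\le\tau'<\lambda_i$. In particular, $\delta\tau\le\lambda_i/4$. So (13) gives
$$\tfrac34Q-\tfrac14\lambda_iI\preceq Q'\preceq\tfrac54Q+\tfrac14\lambda_iI.$$
The $i$th eigenvalue $\lambda_i'$ of $Q'$ thus lies in $[\lambda_i/2,3\lambda_i/2]$. Its unit eigenvector $u$ satisfies $u^TQu\le3\lambda_i$.

Now write $\lambda_i'u=Qu+\Delta u$. Since $Q\Gamma_{\tau'}Q\preceq\tau'Q$,
$$\|\Gamma_{\tau'}^{1/2}Qu\|^2\le3\lambda_i\bar\rho.$$
Since $\|\Gamma_{\tau'}M_\tau\|\le\max(\tau,\tau')$, (13) and (14) give
$$\|\Gamma_{\tau'}^{1/2}\Delta u\|^2\le\max(\tau,\tau')\,\delta^2(\tau+3\lambda_i)\le\lambda_i\bar\rho/4.$$
Hence $u^T\Gamma_{\tau'}u\le4(\sqrt3+\tfrac12)^2\,\bar\rho/\lambda_i\le20\,\bar\rho/\lambda_i$. ∎

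### B.8. Proof of Theorem 2: Upper Bound

Take $\alpha$ as in Lemma 5. If $\alpha\ge1$, output $0$. Otherwise run Algorithm 2. All of its labels are perturbed, so its risk is continuous in $Q$, and we may assume that $Q$ has rank exactly $k$.

Each slab has Gaussian mass at least $cn^{-k/2}$. The expected number of pool points examined is therefore at most $Cn^{1+k/2}$, and the pool runs out with probability at most $C/n$.

Condition (4) holds before round 1, because $\rho^0=\lambda$ and $\Gamma_\tau\preceq I$. Applying Lemma 5 in each round, and then (1), bounds the risk by $B_r+C/n$. Since $\lambda_1\le1$, we have $B_r\le\alpha^{\gamma(k,r)}$. ∎

### B.9. Proof of Theorem 3

We work with (3). Appending a direction can only increase each $\varphi_t$, by induction on $t$. So $\gamma(k,r)$ is nonincreasing in $k$.

Let $\xi_{(1)}\le\xi_{(2)}$ be the two smallest entries of $\xi^{t-1}$, with $\xi_{(2)}=\infty$ if $k=1$. The function $s-\varphi_t(s)$ increases up to $\xi_{(2)}$ and is nonincreasing afterwards. The maximum defining $\gamma_t$ is therefore attained at $\sigma_t=\min(\xi_{(2)},\xi_{(1)}+2)$, and
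$$\gamma_t=\min\Big\{\xi_{(1)}+2,\ 1+\frac{\xi_{(1)}+\xi_{(2)}}2\Big\}.\tag{15}$$
The sequence $\sigma_t$ is nondecreasing, and $\gamma_t-\sigma_t=1-\varphi_t(\sigma_t)\in[0,1]$. If $a_i\le\sigma_t$, then $\xi_i^t=\gamma_t$. For $k=1$, this gives $\gamma_t=2t$. From now on let $k\ge2$.

**Lower bounds.** Put $g_1=g_2=g_3=0$, $g_4=1/3$, and $g_i=1/2$ for $i\ge5$. We claim that
$$\xi_i^t\ge\gamma_t-g_i.\tag{16}$$
Only the case $\sigma_t<a_i<\gamma_t-g_i$ needs an argument. Below $a_i$, the slope of $\varphi_t$ is at most $(i-1)/2$, because $\xi_j^{t-1}\ge a_i$ for $j\ge i$.

- If $i\le3$, then $\varphi_t(a_i)\le\varphi_t(\sigma_t)+a_i-\sigma_t\le1$. The choice $s=a_i$ gives $\xi_i^t\ge\gamma_t$.
- If $i=4$, then $a_4-\sigma_t\le\frac23(\gamma_t-\sigma_t)$. So $s=a_4$ is feasible and gives $\xi_4^t\ge\gamma_t-(a_4-\sigma_t)/2\ge\gamma_t-1/3$.
- If $i\ge5$, the choice $s=\sigma_t$ gives $\xi_i^t\ge\max(a_i,\gamma_t+\sigma_t-a_i)\ge(\gamma_t+\sigma_t)/2\ge\gamma_t-1/2$.

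Let $i,j$ index the two smallest entries of $\xi^t$, and put $\eta_i=(\gamma_t-\xi_i^t)_+\le g_i$. By (15) and (16),
$$\gamma_{t+1}\ge\gamma_t+1-(\eta_i+\eta_j)/2.$$
Since $\gamma_1\ge1$, we obtain $\gamma_r\ge(r+1)/2$.

If $\eta_i>0$ for one of these two indices, then $a_i\le\xi_i^t\le\sigma_{t+1}$. It follows that $\xi_i^{t'}=\gamma_{t'}$ for all $t'>t$. Each index therefore causes a loss at most once, and
$$\gamma_r\ge r-\tfrac12\sum_ig_i.$$
This equals $r$ for $k\le3$, and $r-k/4+5/6$ for $k\ge4$.

For $(k,r)=(5,2)$, we show that any two entries of $\xi^1$ sum to at least $4/3$. By (16), only $\xi_4^1+\xi_5^1$ is in question, and only when $a_4<2/3$. In that case $\varphi_1(a_4)\le3a_4/2<1$, and the choice $s=a_4$ gives
$$\xi_4^1\ge1-\frac{a_4}2,\qquad\xi_5^1\ge\max\Big(a_5,\ 1+\frac{a_4}2-a_5\Big)\ge\frac12+\frac{a_4}4.$$
The sum is at least $4/3$, so (15) gives $\gamma_2\ge5/3$.

**Matching spectra.** We use two rules.

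- **(R1)** We always have $\xi_i^t\le\max(a_i,\gamma_t)$.
- **(R2)** If four entries of $\xi^{t-1}$ are at most $z$, and $a_i\ge z+1/2$, then $\xi_i^t=a_i$. Indeed, $\varphi_t(s)\ge2(s-z)$, so the inner maximum in (3) is at most $1+2z-a_i\le a_i$.

The choice $a=(0,0)$ gives $\gamma_t=t$. This settles $k=2,3$.

For $k=4r-2$, take four copies of each of $0,\frac12,\dots,\frac{r-2}2$, and two copies of $\frac{r-1}2$. By (R2) and induction, $\xi_i^t=a_i$ whenever $a_i\ge t/2$ and $t\le r-1$. Then (15) gives $\gamma_r\le(r+1)/2$. Monotonicity covers larger $k$.

Next let $a_1=a_2=a_3=0$, so that $\gamma_1=1$ and $\varphi_1(s)\ge3s/2$. Every feasible $s$ is at most $2/3$. If $a_i=2/3$, the inner expression in (3) is at most $1/3+s/2\le2/3$, so $\xi_i^1=2/3$. By (15), one such direction gives $\gamma_2\le11/6$, and two give $\gamma_2\le5/3$.

Finally, take $a_1=a_2=a_3=0$, $a_4=2/3$ and
$$a_{j+1}=z_j+\tfrac12\quad(4\le j<k),\qquad z_j=\tfrac{11}6+\tfrac74(j-4).$$
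We show that $\gamma_{2j-6}\le z_j$ for $4\le j\le k$. The case $j=4$ was just proved. Suppose it holds for some $j<k$, and put $t=2j-6$.

By (R1), four entries of $\xi^t$ are at most $z_j$. So (15) gives $\gamma_{t+1}\le z_j+1$, and (R2) gives $\xi_{j+1}^{t+1}=z_j+1/2$. Applying (R1) and (15) again yields $\gamma_{t+2}\le z_j+7/4=z_{j+1}$.

After round $2k-6$, each round adds at most one, by (R1) and (15). For $r\ge2k-6$ we conclude that
$$\gamma_r\le z_k+r-(2k-6)=r-\frac k4+\frac56.\qquad∎$$
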